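# On the Horizon Needed to Approximate the $\mathcal H_\infty$-norm by a Toeplitz Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a causal, exponentially stable LTI system $G$, we ask how large $n$ must be for the norm of the Toeplitz section $T_n$ to approximate $\|G\|_\infty$. Let $\gamma<1$ exceed the stability radius, and put $K=\|G(\gamma z)\|_\infty/\|G\|_\infty$. For $\gamma\ge1/2$ and $K\ge2$, the bound of Tu, Boczar and Recht on the relative error has order at least $K^2/((1-\gamma)^4n^2)$. We show that the worst-case error in this range has order $\min\{1,\log^2K/((1-\gamma)^2n^2)\}$, and we determine it up to universal constants for all other $\gamma$ and $K$ as well. For rational $G$ we remove $K$ altogether: $\|T_n\|\ge\|G\|_\infty\cos(\pi\beta/(2n-\beta))$ for $n\ge\beta$, where $\beta$ is an explicit function of the poles. For every list of stable poles, the worst-case relative error over complex systems is asymptotic to $\pi^2\beta^2/(8n^2)$. The upper bounds hold for any number of inputs and outputs.

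## 1 Introduction

An experiment of length $n$ on a stable linear time-invariant (LTI) system $G$, started at rest, involves only the section $T_n(g)$ of its convolution operator. Methods that maximize the observed gain, such as the power iteration of Wahlberg et al. [13], therefore estimate $\|T_n(g)\|$. This number is at most $\|G\|_\infty$, whereas a small-gain argument needs an upper bound. To obtain one, we must control the relative error
$$E_n(G):=1-\|T_n(g)\|/\|G\|_\infty .$$

Tu, Boczar and Recht [11] gave an explicit bound for SISO systems. Let $\gamma<1$ exceed the stability radius, let $|g_0|\le D$, and put $C=\gamma\|G(\gamma z)\|_\infty$. They proved that for $n\ge3$,
$$E_n(G)\le C_1\frac{DC(1-\gamma^2)+C^2\gamma}{\|G\|_\infty^2(1-\gamma)^4\,n^2}+C_2\frac{C^2}{\|G\|_\infty^2(1+\gamma)(1-\gamma)^5\,n^3},\tag{1}$$
with universal constants $C_1,C_2$. They also showed that the exponent in $n^{-2}$ is optimal.

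This paper finds the optimal dependence on the system. Write $K=\|G(\gamma z)\|_\infty/\|G\|_\infty$, and suppose that $\gamma\ge1/2$, $K\ge2$ and $\varepsilon$ is small. To certify $E_n(G)\le\varepsilon$, the bound (1) requires a horizon of order at least $K/((1-\gamma)^2\sqrt\varepsilon)$. We prove that
$$n\asymp\frac{\log K}{(1-\gamma)\sqrt\varepsilon}$$
is sufficient and, in the worst case, necessary. For systems of order $d$ with poles of modulus at most $\rho$, the worst-case horizon has order $d/((1-\rho)\sqrt\varepsilon)$, and we find its exact leading constant.

The method also gives lower bounds on the subsequent singular values of $T_n(g)$. Such a bound for the second singular value was left to future work in [11].

## 2 Related Work

The closest result is (1), which builds on Böttcher and Grudsky [3]. We know of no later improvement of its dependence on $\gamma$ and $K$. Koch et al. [6] compare finite- and infinite-horizon integral quadratic constraints, and treat square MIMO finite impulse response (FIR) models through band Toeplitz estimates. Greenbaum [4] bounds the norm of a triangular Toeplitz matrix from below by the maximum of its symbol on a smaller disk. Minimax lower bounds for norm estimation under noise appear in [12]. Our question concerns the error that remains without noise.

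For a fixed Hermitian symbol, the asymptotics of the extreme eigenvalues go back to Kac, Murdock and Szegő [5]. We use their theorem in one lower bound.

Our upper bounds adapt several classical ideas. The sine window is the one behind the Fejér–Korovkin and Bohman kernels [1]. Comparison with a cosine near a maximum, proved by counting zeros, goes back to M. Riesz [9]. Derivative inequalities for functions analytic in a strip were studied by Osipenko [8]. The derivative of a Blaschke product governs the Bernstein inequalities for rational functions [2, 7]. We reach it through a lossless (Darlington) embedding and the Wigner–Smith delay matrix [10].

## 3 Notation

We write $\mathbb D$ for the open unit disk and $\mathbb T$ for its boundary. A *system* is a nonzero series $G(z)=\sum_{k\ge0}g_kz^{-k}$ with complex matrix coefficients and stability radius $\rho:=\limsup\|g_k\|^{1/k}<1$. We put $\|G\|_\infty=\max_{\mathbb T}\|G(z)\|$ and $T_n(g)=(g_{j-k})_{j,k=0}^{n-1}$, where $g_k=0$ for $k<0$. Singular values are ordered $s_1\ge s_2\ge\cdots$.

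For a scalar function $\psi$ on $\mathbb T$, $T_n(\psi)$ is the Toeplitz matrix of its Fourier coefficients. Thus
$$\langle T_n(\psi)u,u\rangle=\int_{-\pi}^{\pi}\psi(e^{i\theta})\,|\hat u(\theta)|^2\,\frac{d\theta}{2\pi},\qquad \hat u(\theta)=\sum_ku_ke^{ik\theta}.$$
For a class $\mathcal C$ of systems, $E_n(\mathcal C):=\sup_{G\in\mathcal C}E_n(G)$. The symbol $\asymp$ hides only universal constants. Finally,
$$c(x):=\cos(\min\{|x|,\pi\}).$$

## 4 Results

We consider two kinds of prior knowledge.

* For $0<\gamma<1$ and $K>1$, the class $\mathcal A(\gamma,K)$ consists of the systems with $\rho<\gamma$ and $\|G(\gamma z)\|_\infty\le K\|G\|_\infty$. This is the setting of (1).
* For $P=(p_1,\dots,p_d)\in\mathbb D^d$ with $d\ge1$, the class $\mathcal R(P)$ consists of the systems for which $G(z)\prod_l(z-p_l)$ is a polynomial.

To the second class we attach the number
$$\beta(P):=\max_{z\in\mathbb T}\sum_{l=1}^d\frac{1-|p_l|^2}{|z-p_l|^2}.$$
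Each summand has mean one, so $\beta(P)\ge d$. If all $|p_l|\le\rho$, then $\beta(P)\le d(1+\rho)/(1-\rho)$, with equality when all $p_l=\rho$.

**Theorem 1 (Main Result).** *Suppose that either*

1. *$G\in\mathcal A(\gamma,K)$ and $\tau=\log(4K+2)/\log(1/\gamma)$, or*
2. *$G\in\mathcal R(P)$ and $\tau=\beta(P)$.*

*Then for all $n\ge\tau$,*
$$\|T_n(g)\|\ge\|G\|_\infty\cos\frac{\pi\tau}{2n-\tau}.$$
*In particular, $E_n(G)\le\pi^2\tau^2/(2n^2)$ for all $n\ge1$.*

Hence, for $0<\varepsilon<1$, the relative error is at most $\varepsilon$ once
$$n\ge\frac\tau2\Big(1+\frac{\pi}{\sqrt{2\varepsilon}}\Big).$$
As an example, take $G(z)=0.01/(z-0.99)$ and $\varepsilon=0.01$. Here $\beta=199$, and $n=2310$ suffices. With the constant $C_1=3\sqrt2\pi(2+3\pi^4)$ from [11], the first term of (1) requires $n>4\cdot10^7$ for every $\gamma$.

When $K$ is close to one, or $\gamma K$ is small, the error can be much smaller than Theorem 1 indicates. The next theorem covers every regime.

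**Theorem 2.** *For $0<\gamma<1$, $K>1$ and $n\ge1$, put*
$$\sigma=\min\Big\{\frac{\log K}{\log(1/\gamma)},\ \frac{\gamma(K-1)}{1-\gamma}\Big\},\qquad
\Phi=\min\Big\{1,\ \frac\sigma n,\ \frac{\sigma}{n^2}\Big(\sigma+\frac1{1-\gamma}\Big)\Big\}.$$
*Then*
$$\Phi/200\le E_n(\mathcal A(\gamma,K))\le55\,\Phi .$$
*The lower bound holds already for real SISO filters with two nonzero taps.*

For $\gamma\ge1/2$ and $K\ge2$ we have $\sigma\asymp\log K/(1-\gamma)$ and $\Phi\asymp\min\{1,\sigma^2/n^2\}$. This is the rate stated in the abstract. Our last theorem concerns the constants in Theorem 1.

**Theorem 3.** *(i) For every $P$, with $\beta=\beta(P)$, and every $n\ge1$,*
$$\frac1{216}\min\Big\{1,\frac{\beta^2}{n^2}\Big\}\le E_n(\mathcal R(P))\le\frac{\pi^2}2\min\Big\{1,\frac{\beta^2}{n^2}\Big\}.$$
*Moreover,*
$$\lim_{n\to\infty}n^2E_n(\mathcal R(P))=\frac{\pi^2\beta^2}{8}.$$
*The lower bounds use SISO systems, which are real when $p_1=\dots=p_d\in[0,1)$.*

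*(ii) Every limit point of the sequence $n^2E_n(\mathcal A(\gamma,K))$ lies between*
$$\frac{\pi^2}8\Big\lfloor\frac{\log(2K-1)}{\log(1/\gamma)}\Big\rfloor^2\quad\text{and}\quad\frac{\pi^2}8\Big(\frac{\log(4K+2)}{\log(1/\gamma)}\Big)^2 .$$

The ratio of the two numbers in (ii) tends to one as $K\to\infty$, uniformly in $\gamma\ge1/2$.

### 4.1 Proof of Theorem 1

We begin by reducing to a scalar symbol. Choose $\zeta\in\mathbb T$ and unit vectors $x,y$ with $y^*G(\zeta)x=\|G\|_\infty$, and set
$$a(z)=\frac{y^*G(\zeta/z)x}{\|G\|_\infty}=\sum_{k\ge0}a_kz^k .$$
Then $a$ is analytic near $\overline{\mathbb D}$, $|a|\le1$ on $\overline{\mathbb D}$, and $a(1)=1$. The isometries $X=\operatorname{diag}(\zeta^k)\otimes x$ and $Y=\operatorname{diag}(\zeta^k)\otimes y$ satisfy $Y^*T_n(g)X=\|G\|_\infty T_n(a)$. Therefore
$$s_j(T_n(g))\ge\|G\|_\infty\,s_j(T_n(a)),\qquad 1\le j\le n.\tag{2}$$
For real $\mu$ and $\theta$, define
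$$h_\mu(\theta)=\operatorname{Re}\big(a(e^{i\theta})e^{-i\mu\theta}\big).$$

The proof of (1) estimates $T_nT_n^*$, which produces a Hankel error term. We instead pair an input window with a copy of itself delayed by $\mu$. This produces no error term, and $\mu$ need not be an integer.

**Lemma 1.** *For every real $\mu\in[0,n)$ there is an even probability density $\omega$ on $\mathbb R$ such that*
$$\int\theta^2\omega(\theta)\,d\theta=\frac{\pi^2}{(n-\mu)^2}\qquad\text{and}\qquad\|T_n(a)\|\ge\int h_\mu(\theta)\,\omega(\theta)\,d\theta .$$

The proof is in the appendix. The next two lemmas show that, in both cases of Theorem 1, there is a $\mu\in[0,\tau/2]$ such that
$$h_\mu(\theta)\ge c(\tau\theta/2)\qquad\text{for all }\theta\in\mathbb R.\tag{3}$$

**Lemma 2.** *If $G\in\mathcal A(\gamma,K)$ and $\delta=\log(1/\gamma)$, then (3) holds with $\tau=\log(4K+2)/\delta$ and $\mu=\log K/(2\delta)$.*

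*Proof.* The function $a$ is analytic near the disk $|z|\le1/\gamma$ and is bounded by $K$ on that disk. Hence $F(\theta)=a(e^{i\theta})e^{-i\mu\theta}$ is analytic near the strip $|\operatorname{Im}\theta|\le\delta$ and bounded on it. On the upper edge $|F|\le e^{\mu\delta}=\sqrt K$. On the lower edge $|F|\le Ke^{-\mu\delta}=\sqrt K$. Thus
$$h(\theta)=\tfrac12\big(F(\theta)+\overline{F(\bar\theta)}\big)$$
is a bounded analytic extension of $h_\mu$ to the strip. It satisfies $|h|\le\sqrt K$ on both edges, $|h|\le1$ on $\mathbb R$, and $h(0)=1$. With $\nu=\tau/2$ we also have
$$\sinh^2(\nu\delta)=\tfrac14\big(e^{\tau\delta}-2+e^{-\tau\delta}\big)>K .$$

Suppose that (3) fails at $\theta_1$. Then $0<|\theta_1|<\pi/\nu$. Replacing $h(\theta)$ by $h(-\theta)$ if necessary, we may assume $\theta_1>0$. Choose $s>0$ so small that $\theta_1+s<\pi/\nu$ and $h(\theta_1)<\cos\nu(\theta_1+s)$. Put
$$f(\theta)=\cos\nu(\theta+s),\qquad \tilde h(\theta)=e^{-\eta(\theta^2+\delta^2)}h(\theta),$$
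where $\eta>0$ is so small that $\tilde h(0)>f(0)$ and $\tilde h(\theta_1)<f(\theta_1)$.

Let $x_k=k\pi/\nu-s$, and consider the rectangle $x_{-J}\le\operatorname{Re}\theta\le x_J$, $|\operatorname{Im}\theta|\le\delta$. On its horizontal sides,
$$|\tilde h|\le\sqrt K<\sinh(\nu\delta)\le|f| .$$
On its vertical sides $|f|\ge1$, while $|\tilde h|<1$ if $J$ is large. By Rouché's theorem, $f-\tilde h$ has exactly $2J$ zeros in the rectangle.

However, $f(x_k)=(-1)^k$ and $|\tilde h|<1$ on $\mathbb R$. So $f-\tilde h$ vanishes in each of the $2J$ intervals $(x_k,x_{k+1})$. Its signs at $x_0<0<\theta_1<x_1$ are $+,-,+,-$, so it has at least three zeros in $(x_0,x_1)$. This gives at least $2J+2$ zeros, a contradiction. ∎

**Lemma 3.** *If $G\in\mathcal R(P)$ and $\beta=\beta(P)$, then (3) holds with $\tau=\beta$ and $\mu=\beta/2$.*

*Proof.* Replacing each $p_l$ by $\bar\zeta p_l$ does not change $\beta$. We may therefore write $a=N/q$, where $q(z)=\prod_l(1-p_lz)$ and $\deg N\le d$. By the Fejér–Riesz theorem, there is a polynomial $M$ of degree at most $d$, possibly zero, with $|N|^2+|M|^2=|q|^2$ on $\mathbb T$.

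Write $N^\#(z)=z^d\,\overline{N(1/\bar z)}$, and similarly for $M$ and $q$. The matrix
$$U=\frac1q\begin{pmatrix}N&-M^\#\\ M&N^\#\end{pmatrix}$$
is analytic near $\overline{\mathbb D}$ and unitary on $\mathbb T$. Its determinant is the Blaschke product
$$B(z)=\frac{q^\#(z)}{q(z)}=\prod_l\frac{z-\bar p_l}{1-p_lz}.$$

For $z=e^{i\theta}$ put $Q=zU(z)^*U'(z)$, so that $\frac d{d\theta}U(e^{i\theta})=iUQ$. Differentiating $U^*U=I$ shows that $Q$ is Hermitian. By the maximum principle, $\|U(rz)\xi\|^2\le\|\xi\|^2$ for $0\le r\le1$ and every vector $\xi$. Differentiating at $r=1$ gives $Q\succeq0$. Moreover,
$$\operatorname{tr}Q=\frac{zB'(z)}{B(z)}=\sum_l\frac{1-|p_l|^2}{|1-p_lz|^2}\le\beta .$$
Hence $\|Q-\frac\beta2I\|\le\beta/2$.

The curve $v(\theta)=e^{-i\beta\theta/2}U(e^{i\theta})e_1$ lies on the unit sphere of $\mathbb C^2=\mathbb R^4$. Since $a(1)=1$, it satisfies $v(0)=e_1$. Its speed is $\|(Q-\frac\beta2I)e_1\|\le\beta/2$. The angle between $v(\theta)$ and $e_1$ is therefore at most $\beta|\theta|/2$. The cosine of this angle is $h_{\beta/2}(\theta)$. ∎

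We can now finish the proof. The function $t\mapsto c(\sqrt t)$ is convex on $[0,\infty)$. Indeed, its derivative $-\sin\sqrt t/(2\sqrt t)$ increases to zero on $(0,\pi^2)$, and the function is constant afterwards. For $n\ge\tau$, Lemma 1, (3) and Jensen's inequality give
$$\|T_n(a)\|\ge\int c(\tau\theta/2)\,\omega(\theta)\,d\theta\ge c\Big(\frac{\pi\tau}{2(n-\mu)}\Big)\ge\cos\frac{\pi\tau}{2n-\tau}.$$
Together with (2), this is the first claim. The second follows from $1-\cos x\le x^2/2$ when $n\ge\tau$, and from $E_n(G)\le1$ otherwise. ∎

**Remark.** Lemma 1 also implies (1) for every $\gamma$ and $D$, with $C_1=9\pi^2/4$ and $C_2=0$. Since $h_\mu$ has its maximum at zero, Taylor's theorem and Lemma 1 give
$$\|G\|_\infty E_n(G)\le\frac{\pi^2}{2(n-\mu)^2}\sum_k(k-\mu)^2\|g_k\| .$$
By Cauchy's estimate, $\|g_k\|\le C\gamma^{k-1}$. So the sum is at most $V:=C(1+\gamma)/(1-\gamma)^3$ for $\mu=0$, and at most $D+\gamma V$ for $\mu=1$. Add these two bounds with weights $D$ and $C/(1-\gamma)$, whose sum is at least $\|G\|_\infty$. The result is
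$$\|G\|_\infty^2E_n(G)\le\frac{\pi^2}{(n-1)^2}\cdot\frac{DC(1-\gamma^2)+C^2\gamma}{(1-\gamma)^4}.$$

### 4.2 Optimality: Proofs of Theorems 2 and 3

We need one more upper bound, which is useful for small $K$, and one lower bound.

**Lemma 4.** *Let $G\in\mathcal A(\gamma,K)$ and $\sigma_1=\gamma(K-1)/(1-\gamma)$. For all $n\ge1$,*
$$E_n(G)\le\min\Big\{\frac{2\pi^2\sigma_1}{(1-\gamma)n^2},\ \frac{4\sigma_1}n\Big\}.$$

*Proof.* The function $K-\operatorname{Re}a$ is nonnegative and harmonic on $|z|\le1/\gamma$, and it equals $K-1$ at $z=1$. By Poisson's formula, there is a probability distribution of $t\in[-\pi,\pi]$ such that
$$1-\operatorname{Re}a(z)=(K-1)\,\mathbb E\Big[\frac{\Pi_t(z)}{\Pi_t(1)}-1\Big],\qquad\Pi_t(z)=\frac{1-\gamma^2|z|^2}{|e^{it}-\gamma z|^2}.\tag{4}$$
Put $\Delta_\theta=1+\gamma^2-2\gamma\cos(t-\theta)$. At $z=e^{i\theta}$, the bracket in (4) equals
$$\frac{\Delta_0}{\Delta_\theta}-1=\frac{\Delta_0-\Delta_\theta}{\Delta_0}+\frac{(\Delta_0-\Delta_\theta)^2}{\Delta_0\Delta_\theta}.$$
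The even part in $\theta$ of the first term is
$$-\frac{2\gamma\cos t\,(1-\cos\theta)}{\Delta_0}\le\frac{\gamma\theta^2}{(1-\gamma)^2}.$$
For the second term, let $t'=t-\theta/2$. Then
$$|\Delta_0-\Delta_\theta|=4\gamma\,|\sin t'\sin(\theta/2)|,$$
$$\Delta_0\Delta_\theta=\big((1+\gamma^2)\cos t'-2\gamma\cos(\theta/2)\big)^2+(1-\gamma^2)^2\sin^2t' .$$
So the second term is at most $4\gamma^2\theta^2/(1-\gamma^2)^2\le\gamma\theta^2/(1-\gamma)^2$. Thus the even part of $1-h_0$ is at most $2\sigma_1\theta^2/(1-\gamma)$. Since $\omega$ is even, Lemma 1 with $\mu=0$ gives the first bound.

For the second bound, test $T_n(a)$ on the constant unit vector $u$. It satisfies $|\hat u(\theta)|^2\le4/(n|1-e^{i\theta}|^2)$. Since $1-h_0\ge0$,
$$1-\|T_n(a)\|\le\frac4n\int_{-\pi}^\pi\frac{1-h_0(\theta)}{|1-e^{i\theta}|^2}\,\frac{d\theta}{2\pi}=\frac2n\operatorname{Re}a'(1).$$
The equality holds because the even part of $1-h_0$ is $\sum_k(\operatorname{Re}a_k)(1-\cos k\theta)$, and $(1-\cos k\theta)/|1-e^{i\theta}|^2$ has mean $k/2$. Finally,
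$$-\frac{d}{dr}\log\Pi_t(r)\Big|_{r=1}=\frac{2\gamma^2}{1-\gamma^2}-2\operatorname{Re}\frac{\gamma}{e^{it}-\gamma}\le\frac{2\gamma^2}{1-\gamma^2}+\frac{2\gamma}{1+\gamma}\le\frac{2\gamma}{1-\gamma}.$$
Differentiating (4) along the real axis therefore gives $\operatorname{Re}a'(1)\le2\sigma_1$. ∎

For the lower bounds we take SISO systems with $\|G\|_\infty=1$ and symbol $a(z)=G(1/z)$. Truncating the output can only decrease its norm, so $\|T_n(a)u\|^2\le\langle T_n(|a|^2)u,u\rangle$. Hence
$$E_n(G)\ge\tfrac12\big(1-\|T_n(a)\|^2\big)\ge\tfrac12\lambda_{\min}\big(T_n(1-|a|^2)\big).\tag{5}$$

**Lemma 5.** *Suppose in addition that $1-|a(e^{i\theta})|^2\ge\alpha\sin^2(m\theta/2)$ for all $\theta$, where $\alpha>0$ and $m\ge1$ is an integer. Then*
$$E_n(G)\ge\frac\alpha2\sin^2\frac{\pi}{2(\lceil n/m\rceil+1)}\ge\frac\alpha{18}\min\Big\{1,\frac{m^2}{n^2}\Big\}.$$

*Proof.* Group the indices by their residues modulo $m$. This splits $T_n(\sin^2(m\theta/2))$ into tridiagonal blocks with diagonal $1/2$, off-diagonal $-1/4$, and size at most $\lceil n/m\rceil$. A block of size $r$ has smallest eigenvalue $\sin^2(\pi/(2r+2))$, so (5) gives the first inequality. The second follows from $\sin(\pi x/2)\ge x$ on $[0,1]$ and $\lceil n/m\rceil+1\le3\max\{1,n/m\}$. ∎

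**Proof of Theorem 2.** *Upper bound.* The function $(x-1)/\log x$ increases from $1$ on $(1,\infty)$. Hence $\sigma=\sigma_1$ if $K\le1/\gamma$, and $\sigma=\log K/\log(1/\gamma)$ otherwise.

If $K\le\max\{2,1/\gamma\}$, the same monotonicity gives $\sigma_1\le\sigma/\log2$. Lemma 4 and the trivial bound $E_n\le1$ then yield $E_n\le(2\pi^2/\log2)\,\Phi\le29\,\Phi$.

If $K>\max\{2,1/\gamma\}$, then $4K+2\le5K\le K^{\log_210}$, so $\tau\le\sigma\log_210$. Theorem 1 yields $E_n\le55\min\{1,\sigma^2/n^2\}\le55\,\Phi$.

*Lower bound.* Put
$$L=\max\Big\{\sigma,\frac1{1-\gamma}\Big\},\qquad m=\min\{n,\lfloor L\rfloor\},\qquad b=\frac1e\min\Big\{1,\frac\sigma m\Big\},$$
and let $G(z)=1-b+bz^{-m}$. Then $\|G\|_\infty=1$ and $\|G(\gamma z)\|_\infty=1+b(\gamma^{-m}-1)$.

We check that $G\in\mathcal A(\gamma,K)$. If $m\le\sigma$, then $\gamma^{-m}\le K$, which suffices. Otherwise $m\le1/(1-\gamma)$, so $\gamma^{-(m-1)}\le\gamma^{-\gamma/(1-\gamma)}\le e$. In that case
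$$b(\gamma^{-m}-1)\le b\,e\,m\,(\gamma^{-1}-1)=\sigma(\gamma^{-1}-1)\le K-1 .$$

Since $1-|a|^2=4b(1-b)\sin^2(m\theta/2)$ and $b\le1/2$, Lemma 5 applies with $\alpha=2b$. It gives
$$E_n(G)\ge\frac{\min\{m^2,\sigma m\}}{9e\,n^2}.$$
If $m=n$, this is at least $\Phi/(9e)$. Otherwise $m=\lfloor L\rfloor\ge L/2$, and
$$\min\{m^2,\sigma m\}\ge\frac{\sigma L}4\ge\frac\sigma8\Big(\sigma+\frac1{1-\gamma}\Big).$$
The claim follows because $72e<200$. ∎

**Proof of Theorem 3.** All upper bounds follow from Theorem 1.

For (ii), let $m=\lfloor\log(2K-1)/\log(1/\gamma)\rfloor$. We may assume $m\ge1$. The filter $(1+z^{-m})/2$ belongs to $\mathcal A(\gamma,K)$. Lemma 5 with $\alpha=1$ gives $\liminf n^2E_n\ge\pi^2m^2/8$.

For (i), note that rotating $z$ does not change $E_n$. We may thus assume that the maximum defining $\beta$ is attained at $z=1$. Multiply the Blaschke product $B=\prod_l(z-\bar p_l)/(1-p_lz)$ by a unimodular constant so that $B(1)=1$. Then $B(e^{i\theta})=e^{i\phi(\theta)}$, where $\phi(0)=0$ and $0<\phi'\le\phi'(0)=\beta$. Define
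$$f(z)=\frac{(1-B(z))(1+z)}{2\beta(1-z)}.$$
The singularity at $z=1$ is removable, and $f(1)=1$. Both $f$ and $(1+B)/2$ have the form $N(z)/\prod_l(1-p_lz)$ with $\deg N\le d$. So they and their convex combinations are symbols of systems in $\mathcal R(P)$. They have real coefficients when $p_1=\dots=p_d\in[0,1)$.

For $0<|\theta|\le\pi$, put $x=\beta|\theta|/2$ and $S=\sin(\min\{x,\pi/2\})$. Then
$$|f(e^{i\theta})|=\frac{|\sin(\phi/2)\cot(\theta/2)|}{\beta}\le\frac Sx<1 .$$
We also have $S^{-2}\ge x^{-2}+1/3$. For $x\le\pi/2$ this follows from the Laurent series of $\csc^2x$, whose coefficients are nonnegative. For $x\ge\pi/2$ it follows from $4/\pi^2+1/3<1$. Hence, with $m=\lfloor\beta\rfloor\ge\beta/2$,
$$1-|f(e^{i\theta})|^2\ge\frac{S^2}3\ge\frac13\sin^2\frac{m\theta}2 .$$
Lemma 5 now gives the lower bound with constant $1/216$.

For the limit we use the following theorem of Kac, Murdock and Szegő [5].

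> If $\psi\ge0$ is a smooth $2\pi$-periodic function that vanishes only at $\theta=0$ modulo $2\pi$, and $\psi''(0)>0$, then $n^2\lambda_{\min}(T_n(\psi))\to\pi^2\psi''(0)/2$.

Fix $0<t<1$, and take $a=(1-t)(1+B)/2+tf$ and $\psi(\theta)=1-|a(e^{i\theta})|^2$. Since $|f|<1$ on $\mathbb T\setminus\{1\}$, the function $\psi$ vanishes only at zero. From $|a|\le(1-t)|\cos(\phi/2)|+t$ we get $\psi''(0)\ge(1-t)\beta^2/2$. By (5),
$$\liminf_{n\to\infty}n^2E_n(\mathcal R(P))\ge(1-t)\frac{\pi^2\beta^2}8 .$$
Letting $t\to0$ completes the proof. ∎

### 4.3 Further Singular Values

**Corollary 1.** *Let $G$ and $\tau$ be as in Theorem 1, and put $\nu=\max\{1,(\tau+1)/2\}$. For every integer $j\ge1$ with $j\nu<n+1-\nu$,*
$$s_j(T_n(g))\ge\|G\|_\infty\cos\frac{j\pi\nu}{n+1-\nu}.$$

*Proof.* Let $m$ be an integer nearest to the $\mu$ in (3), so that $0\le m\le\nu$. Complete $a(e^{i\theta})$ to a unit vector $v\in\mathbb C^2$. By (3), the angle between $e^{-i\mu\theta}v$ and $e_1$ is at most $\tau|\theta|/2$. Replacing $\mu$ by $m$ changes this angle by at most $|\theta|/2$. Hence $h_m(\theta)\ge c(\nu\theta)$.

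For $|\theta|\le\pi$, write $c(\nu\theta)=\chi(\cos\theta)$. On $0<\theta<\pi/\nu$ we have $\chi'(\cos\theta)=\nu\sin(\nu\theta)/\sin\theta$. This is nonnegative, and it is nonincreasing in $\theta$ because $\nu\cot(\nu\theta)\le\cot\theta$. For larger $\theta$ the derivative vanishes. So $\chi$ is convex and nondecreasing.

Let $r=n-m$, and note that $r\ge j$. The last $r$ rows and first $r$ columns of $T_n(a)$ form a matrix $W$ with Hermitian part $T_r(h_m)$. The eigenvalues of $T_r(\cos\theta)$ are $\cos(k\pi/(r+1))$ for $1\le k\le r$. For a unit vector $u$ in the span of the first $j$ eigenvectors, Jensen's inequality gives
$$\|Wu\|\ge\langle T_r(h_m)u,u\rangle\ge\chi\big(\langle T_r(\cos\theta)u,u\rangle\big)\ge c\Big(\frac{j\pi\nu}{r+1}\Big).$$
The claim follows from the minimax principle, the inequality $r\ge n-\nu$, and (2). ∎

## 5 Comparison to FIR Identification

It was observed in [11] that the power method can need much longer experiments than FIR identification. Theorem 2 quantifies this difference for noiseless SISO experiments.

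Let $G\in\mathcal A(\gamma,K)$ with $\gamma\ge1/2$ and $K\ge2$, and let $\varepsilon<1/200$. An impulse experiment of length $n$ reveals $g_0,\dots,g_{n-1}$. By Cauchy's estimate, the remaining tail has $\mathcal H_\infty$-norm at most $K\gamma^n\|G\|_\infty/(1-\gamma)$. So the norm of the identified filter has relative error at most $\varepsilon$ once
$$n\ge\frac{\log K+\log\frac1{\varepsilon(1-\gamma)}}{\log(1/\gamma)} .$$
By Theorem 2, the same guarantee for $\|T_n(g)\|$ over the whole class requires
$$n\ge\frac{\log K}{\sqrt{200\,\varepsilon}\,\log(1/\gamma)},$$
and by Theorem 1 a constant multiple of this length suffices. Both horizons are thus logarithmic in $K$ and, up to a logarithm, linear in $1/(1-\gamma)$. The main difference is the dependence on the accuracy, which is $\log(1/\varepsilon)$ for identification and $\varepsilon^{-1/2}$ for the Toeplitz section.

## 6 Conclusion

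We determined the worst-case relative error of $\|T_n(g)\|$ up to universal constants, at every horizon, given either a bound on $\|G(\gamma z)\|_\infty/\|G\|_\infty$ or a list of poles. For a list of poles we also found the exact asymptotic constant. For fixed $\gamma$ and $K$, Theorem 3 only brackets that constant, and its exact value remains open.

We have not analyzed the noisy power iteration itself. An analysis that is uniform over $\mathcal A(\gamma,K)$ cannot rely on a spectral gap. Indeed, this class contains $1-b+bz^{-2}$ for small $b>0$, and this filter has $s_1(T_n)=s_2(T_n)$ for every even $n$.

## Appendix: Proof of Lemma 1

Put $L=n-\mu$. Let $w(t)=\sqrt{2/L}\,\sin(\pi t/L)$ on $[0,L]$, and let $w=0$ elsewhere. Then $w$ is absolutely continuous, $\int w^2=1$, and $\int(w')^2=\pi^2/L^2$. Define
$$\omega(\theta)=\frac1{2\pi}\Big|\int w(t)e^{-i\theta t}\,dt\Big|^2 .$$
Since $w$ is real, $\omega$ is even. By Plancherel's theorem, $\omega$ is a probability density with second moment $\pi^2/L^2$, and
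$$\int w(t)\,w(t+s)\,dt=\int e^{is\theta}\omega(\theta)\,d\theta\qquad(s\in\mathbb R).\tag{6}$$

For $t\in[0,1]$, define $u^t,y^t\in\mathbb R^n$ by
$$u^t_k=w(k+t),\qquad y^t_k=w(k+t-\mu),\qquad0\le k<n .$$
Both $w$ and $w(\cdot-\mu)$ are supported in $[0,n]$, so
$$\int_0^1\|u^t\|^2\,dt=\int_0^1\|y^t\|^2\,dt=1 .$$
Collecting the terms on each diagonal of $T_n(a)$ gives
$$\int_0^1\langle T_n(a)u^t,y^t\rangle\,dt=\sum_{k=0}^{n-1}a_k\int_0^{n-k}w(t)\,w(t+k-\mu)\,dt .$$
The product $w(t)w(t+k-\mu)$ vanishes unless $0<t<n-k$. We may therefore extend each integral to $\mathbb R$ and the sum to all $k\ge0$. Since $\sum_k|a_k|<\infty$, identity (6) yields
$$\int_0^1\langle T_n(a)u^t,y^t\rangle\,dt=\int a(e^{i\theta})\,e^{-i\mu\theta}\,\omega(\theta)\,d\theta .$$
By the Cauchy–Schwarz inequality, the left side has modulus at most $\|T_n(a)\|$. Taking real parts proves the lemma. ∎
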